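# *SHARING THE GAINS FROM PIGOVIAN AD CHARGES WITHOUT KNOWING THE MARKETPLACE*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charging advertisers for the annoyance their ads cause raises total surplus, but it can leave the advertisers or the platform worse off than an ordinary second-price auction. We ask whether the charge can be adopted without harming either side when the distribution of values and annoyance costs is unknown. Advertisers are i.i.d., their ads are fixed, the platform observes annoyance costs, and profits are compared in expectation.

An exact guarantee is impossible. Suppose a truthful mechanism treats all worthless ads alike and harms neither side in any marketplace. Then it selects the same ad as the second-price auction at almost every bid profile. Yet an explicit rule of rebates and fees, added to the Pigovian auction, splits the gain equally up to an error of order $n^3 4^{-n}$ with $n$ advertisers, in every marketplace with finite means. Given enough advertisers, it benefits viewers, advertisers and the platform whenever the two auctions disagree about advertisers above the bottom quartile of values. No rebate rule achieves this with a quantile lower than one quarter.

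We also find the least subsidy with which rebates can protect both sides, for nonnegative values and annoyance costs in $[0,1]$. If average annoyance varies with value by a total of at most $\Delta\in(0,1]$, the subsidy is asymptotic to $\Delta n4^{1-n}$. If average annoyance does not vary with value, it is $((1+o(1))\pi\ln n/(4n))^{2n}$.

## 1. INTRODUCTION

An irritating ad costs a publisher some of its future audience. Abrams and Schwarz (2008) proposed ranking ads by their bids net of this hidden cost and billing the cost to the winner. For a single display slot, this is the Pigovian second-price auction (PSP). It creates at least as much surplus as the ordinary second-price auction (SP). However, it also moves money between the advertisers and the platform, and the transfer can be much larger than the surplus created. The side that loses has a reason to resist the change.

Stourm and Bax (2017) asked when no side loses. They showed that PSP benefits advertisers if there are enough of them and adjusted bids are more dispersed than bids in the right tail. The main obstacle is the *effectiveness-nuisance tradeoff*, the tendency of valuable ads to be annoying. In their uniform example, the number of advertisers required grows rapidly with the strength of the tradeoff. In their normal example, a strong tradeoff makes the dispersion condition fail altogether.

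That analysis fixes the payment rule and looks for favorable marketplaces. We ask whether a payment rule can work across marketplaces. A platform that knew the distribution of values and hidden costs could compensate advertisers with a lump sum. The distribution, though, differs between slots and changes over time, so we require payments to use only the current auction's bids and hidden costs. Like Stourm and Bax, we take advertisers to be i.i.d. and compare expected profits before values are drawn.

Our first result is negative. Consider any truthful mechanism, possibly randomized, in which an advertiser with value zero earns the same whichever ad it submits. If the mechanism harms neither side in any marketplace, then it selects SP's ad at almost every bid profile.

Our main results show that this impossibility is very nearly avoidable. We give each advertiser a rebate, possibly negative, computed from its rivals' reports. An explicit rule gives each side half of PSP's gain, up to an exponentially small error, assuming only finite means. With this rule, enough competition benefits all three parties as long as the auctions disagree about advertisers above the bottom quartile of values. This covers the linear tradeoff model of Stourm and Bax whenever annoyance has a nonconstant independent component. The quartile is sharp: no sequence of rebate rules works for all marketplaces with disagreement above any lower quantile.

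We then measure what remains of the impossibility by the subsidy needed to protect both sides. With nonnegative values and hidden costs in $[0,1]$, the subsidy is asymptotically proportional to the strength of the tradeoff, and we find the constant. Without a tradeoff it is still positive, but it falls faster than any exponential. These bounds rely on small fees to losing advertisers. Without fees, the worst-case subsidy does not tend to zero.

Rebates based on rivals' bids come from work on redistributing auction revenue (Bailey 1997, Cavallo 2006). The closest constructions are those of Guo and Conitzer (2009) and Moulin (2009). They use alternating binomial weights on order statistics to return all but roughly a $2^{-n}$ fraction of single-item revenue at every bid profile. Our rule has the same general form. Its target is different, since it must track profits under a second, inefficient auction, and its guarantee is in expectation. Le, Hämäläinen, and Barilla (2026) obtain exponentially small excess deficits in two-sided trade with known distributions. Guo (2026) treats public-project rebates as an estimation problem and analyzes them with complex analysis. Reducing bias through best polynomial approximation is an established idea in statistics (Cai and Low 2011, Wu and Yang 2016).

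Other work on user costs in ad auctions optimizes tradeoffs among stakeholders (Bachrach et al. 2014), studies automated bidders (Deng et al. 2023), or audits privately known harms (Parker et al. 2026). We know of no earlier distribution-free guarantee to both sides relative to SP.

Section 2 sets out the mechanisms, and Section 3 gives the impossibility theorem. Section 4 constructs the rebates. Section 5 establishes the quartile threshold and applies it to two examples. Section 6 determines the subsidy, and Section 7 concludes. Longer proofs are in the appendices.

## 2. AUCTION MECHANISMS AND REBATES

There are $n$ advertisers. Advertiser $i$ has a private value $v_i$ and an ad with hidden cost $z_i$, which the platform observes. Its adjusted bid is $a_i=v_i-z_i$. The types $(v_i,z_i)$ are drawn i.i.d. from a distribution with finite means, which we call a *marketplace*. The platform's profit is its net receipts minus the hidden cost of the ad shown. Total surplus is therefore the adjusted bid of that ad, or zero if none is shown. Write $x^+=\max(x,0)$.

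SP shows the ad with the highest value, if that value is nonnegative, breaking ties uniformly at random. The price is the positive part of the second-highest value. PSP does the same with adjusted bids and adds the winner's hidden cost to the price.

A *rebate rule* is a Borel function $h$ of $n-1$ types that is bounded on bounded sets. Under *PSP with rebates*, each advertiser also receives $h$ evaluated at its rivals' reported types. A negative rebate is a fee. Truthful bidding remains a dominant strategy.

This class of payments is a natural one. Any truthful mechanism that selects PSP's ad differs from PSP by payments independent of the recipient's bid (Holmström 1979). If those payments depended on the recipient's own hidden cost, an advertiser holding two ads with nearly equal adjusted bids would choose between them by the rebate. That would undo PSP's incentive to submit the better ad.

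**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $Z_k$ | expected hidden cost incurred by SP with $k$ advertisers |
| $\Gamma_k$ | expected surplus of PSP minus that of SP, with $k$ advertisers |
| $A_n$ | change in total expected advertiser profit on replacing SP |
| $P_n$ | change in expected platform profit on replacing SP |

Under PSP with rebates, $A_n+P_n=\Gamma_n\ge0$. The expected hidden cost falls by at least $\Gamma_n$, because PSP never delivers more advertiser value than SP. So viewers benefit whenever $\Gamma_n>0$.

Advertiser $i$ earns $\max_j v_j^+-\max_{j\ne i}v_j^+$ in SP. The same expression with adjusted bids gives its PSP profit. Since $E\{\max_{j\le k}a_j^+-\max_{j\le k}v_j^+\}=\Gamma_k-Z_k$, we have

$$A_n=n(\Gamma_n-\Gamma_{n-1})-n(Z_n-Z_{n-1})+nE\{h\}.\tag{1}$$

An example shows the difficulty. Fix $0<\Delta\le1$. Let the type be $(2,0)$ with probability $t$ and $(4,\Delta)$ otherwise. The auctions select the same type of ad, so $\Gamma_k=0$ and $P_n=-A_n$. Also, $Z_k=\Delta(1-t^k)$, so

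$$A_n=n\Delta\,(t^n-t^{n-1})+nE\{h\}.\tag{2}$$

A rebate sees only $n-1$ advertisers, so $E\{h\}$ is a polynomial in $t$ of degree at most $n-1$. It cannot cancel the term in $t^n$. Under every rebate rule, one side therefore loses for some $t$.

The loss can be small, however. By Chebyshev's theorem, the least possible maximum of $|p|$ on $[0,1]$, over monic polynomials $p$ of degree $n$, is $2^{1-2n}$. This is the source of the number four in our results.

## 3. A THEOREM ON UNCONDITIONAL IMPROVEMENT

The platform might try to escape the example by changing the selection rule. It could charge only part of the hidden cost, apply the charge at random, or overrule SP only in flagrant cases. This section considers all such options together.

Let types lie in $[0,\infty)\times[0,1]$. A general mechanism assigns Borel winning probabilities $x_i$, with $\sum_i x_i\le1$, and expected payments of either sign. It is *truthful* if reporting one's value maximizes expected profit, for all hidden costs and all rival bids. It is *neutral* if the profit of an advertiser with value zero does not depend on its own hidden cost. SP and PSP with rebates are truthful and neutral on this domain.

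Where SP is already efficient, there is no gain to share, so a harmless mechanism must reproduce SP's total advertiser profit. The proof in Appendix A uses this to show that no advertiser's average threshold for winning can rise. But making room for a less annoying ad requires some threshold to rise.

**Theorem 1.** *Let $n\ge2$. Suppose a truthful, neutral mechanism has $A_n\ge0$ and $P_n\ge0$ in every finitely supported marketplace on $[0,\infty)\times[0,1]$. Then, for every vector of hidden costs and Lebesgue-almost every vector of values, it shows the highest-value ad with probability one.*

Neutrality cannot simply be dropped. Consider running SP except when all hidden costs equal one. In that case, add a reserve price $1/n$ and pay each advertiser $(1/n-\max_{j\ne i}v_j)^+$. The outcome changes only if all bids are below $1/n$, and then no party loses. This mechanism, however, pays advertisers for submitting worthless, annoying ads.

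## 4. A REBATE RULE THAT SPLITS THE GAIN

From now on, $n\ge3$. We first write expected outcomes in terms of quantiles, and then construct the rule.

**4.1 Where the auctions disagree**

Let $F$ be the cdf of values. Give each advertiser a rank $U$, uniform on $(0,1)$, with $v=F^{-1}(U)$, using independent randomization within atoms. We may assume that SP selects by rank.

Let $\bar z=z\mathbf 1\{v\ge0\}$ and $\bar a=v^+-\bar z$. These are the hidden cost and surplus under SP if the advertiser ranks first. Let $Q_v$ and $Q_a$ be the quantile functions of $v^+$ and $a^+$. Define

$$m(u)=E\{\bar z\mid U=u\},\qquad \gamma=Q_a-Q_v+m,\qquad K(u)=\int_u^1\gamma(x)\,dx .$$

The curve $m$ describes the effectiveness-nuisance tradeoff. The highest of $k$ ranks has density $ku^{k-1}$, so

$$Z_k=\int_0^1 m(u)\,ku^{k-1}du,\qquad \Gamma_k=\int_0^1\gamma(u)\,ku^{k-1}du.\tag{3}$$

The *disagreement level* $u^*$ is the least $u\in[0,1]$ such that $\bar a=Q_a(U)$ almost surely on $\{U>u\}$. Above this quantile, advertisers hold the same position in both rankings, and none that SP admits has a negative adjusted bid.

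**Lemma 1.** *In every marketplace, $K\ge0$ and*

$$\Gamma_k=k(k-1)\int_0^1K(u)u^{k-2}du\qquad(k\ge2).\tag{4}$$

*Moreover, $\Gamma_k^{1/k}\to u^*$ as $k\to\infty$.*

*Proof.* Fix $u\in(0,1)$ and let $b=Q_a(u)$. Since $\int_u^1Q_a=b(1-u)+E\{(a^+-b)^+\}$,

$$K(u)=E\big\{(a^+-b)^+-(\bar a-b)\mathbf 1\{U>u\}\big\}.$$

The integrand is nonnegative because $\bar a\le a^+$. Equation 4 follows from Equation 3 by parts.

If $K(u)=0$, then almost surely $\bar a\ge Q_a(u)$ when $U>u$, and $\bar a\le Q_a(u)$ when $U\le u$. Suppose $K$ vanishes on $(u_0,1)$, and apply this at every rational $u$ in that interval. Since $Q_a$ is almost surely continuous at $U$, we get $\bar a=Q_a(U)$ on $\{U>u_0\}$. Conversely, that equality makes $\gamma$ vanish almost everywhere on $(u_0,1)$.

Thus $u^*=\sup\{u:K(u)>0\}$, with $\sup\emptyset=0$. As $K$ is continuous, Equation 4 gives the limit. $\square$

**4.2 The Chebyshev rule**

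Let $T_n(\cos\phi)=\cos n\phi$ be the Chebyshev polynomial, and set

$$\kappa=\cos\frac{\pi}{2n},\qquad \delta_n=2^{1-2n}\kappa^{-n},\qquad C_n(u)=\delta_nT_n\big(\kappa(2u-1)\big).$$

Then $C_n$ is monic. Its zeros $\xi_1,\dots,\xi_n$ lie in $[0,1]$ and include both endpoints. Between consecutive zeros it has a single extremum, of size $\delta_n$. Using also $|T_n'|\le n^2$ on $[-1,1]$, we have on $[0,1]$

$$|C_n|\le\delta_n,\qquad |C_n'|\le2n^2\delta_n,\qquad\int_0^1|C_n'|=2(n-1)\delta_n.\tag{5}$$

Since $\kappa^n\ge1-\pi^2/(8n)>1/2$, we have $\delta_n\le4^{1-n}$.

Let $N$ be a sum of independent Bernoulli variables with means $1-\xi_1,\dots,1-\xi_n$. Define weights, which depend only on $n$, by

$$\beta_j=(-1)^{n-j}\Pr\{N\le j\}\Big/\binom{n-1}{j},\qquad 1\le j\le n-2.$$

To compute an advertiser's rebate, consider only its $n-1$ rivals. Let $v_{(j)}$ be their $j$th smallest value and $a_{(j)}$ their $j$th smallest adjusted bid. Let $\bar z_{[j]}$ belong to the rival with the $j$th smallest value, averaging over ties. Set

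$$Y_j=\Big(1-\frac1{2n}\Big)\big(v_{(j)}^+-a_{(j)}^+\big)+\frac{\bar z_{[j]}}{2n},\qquad g=a_{(n-1)}^+-v_{(n-1)}^++\bar z_{[n-1]}.$$

Here $g$ is the gain from using PSP in an auction among the rivals. The *Chebyshev rule* is

$$h=\frac{g}{2n}+\sum_{j=1}^{n-2}\beta_j\,(Y_{j+1}-Y_j).\tag{6}$$

The term $j=n-2$ refunds roughly one $n$th of what PSP would cost the advertisers in that smaller auction. The lower terms correct for the missing advertiser.

**Theorem 2.** *Under PSP with the Chebyshev rule, every marketplace satisfies*

$$\big|A_n-\tfrac12\Gamma_n\big|=\big|P_n-\tfrac12\Gamma_n\big|\le 8n^34^{-n}E\{|z|\}.$$

*If hidden costs lie in $[0,1]$, the error is also at most $n(n-1)\delta_n$, and every rebate satisfies $|h|\le5/(n-1)$.*

*Proof.* Let

$$\psi(u)=\sum_{j=1}^{n-2}\beta_j\binom{n-1}{j}u^j(1-u)^{n-1-j}.$$

Writing each factor $u-\xi_k$ as $(1-\xi_k)u-\xi_k(1-u)$ gives

$$C_n(u)=\sum_{j=1}^{n-1}(-1)^{n-j}\Pr\{N=j\}\,u^j(1-u)^{n-j}.$$

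The terms $j=0$ and $j=n$ are absent because $0$ and $1$ are zeros.

Multiply $\psi$ by $u+(1-u)$. For $1\le j\le n-2$, the coefficient of $u^j(1-u)^{n-j}$ is $(-1)^{n-j}\Pr\{N=j\}$. For $j=n-1$, it is $\Pr\{N\le n-2\}=1-\Pr\{N=n-1\}$. Hence

$$\psi(u)=u^{n-1}-u^n+C_n(u).\tag{7}$$

Let $f_j$ be the density of the $j$th smallest of $n-1$ independent uniforms. Then $E\{Y_j\}=\int_0^1\eta f_j$, where

$$\eta=\Big(1-\frac1{2n}\Big)(Q_v-Q_a)+\frac{m}{2n}=m-\Big(1-\frac1{2n}\Big)\gamma .$$

The difference $f_j-f_{j+1}$ is the derivative of $\binom{n-1}{j}u^j(1-u)^{n-1-j}$. So $nE\{h\}=\frac12\Gamma_{n-1}-n\int_0^1\eta\psi'$. By Equations 3 and 7, this equals

$$\tfrac12\Gamma_{n-1}+n(Z_n-Z_{n-1})-\big(n-\tfrac12\big)(\Gamma_n-\Gamma_{n-1})-n\int_0^1\eta\,C_n'.$$

Substituting into Equation 1,

$$A_n=\tfrac12\Gamma_n-n\int_0^1\eta\,C_n'.\tag{8}$$

The quantile coupling minimizes mean absolute distance, so $\int|Q_v-Q_a|\le E\{|v^+-a^+|\}\le E\{|z|\}$. Also $\int|m|\le E\{|z|\}$. Thus $\int|\eta|\le E\{|z|\}$, and Equation 5 gives the first bound.

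If hidden costs lie in $[0,1]$, then $v^+-1\le a^+\le v^+$. It follows that $\eta$, $g$ and every $Y_j$ lie in $[0,1]$. Because $\int_0^1C_n'=0$, we may replace $\eta$ by $\eta-\frac12$ in Equation 8, which gives the second bound. Finally,

$$|h|\le\frac1{2n}+\sum_{j=1}^{n-2}\binom{n-1}{j}^{-1}\le\frac1{2n}+\frac4{n-1}.\qquad\square$$

With hidden costs in $[0,1]$, the error is below $0.019$ for six advertisers, $0.0002$ for ten, and $5\times10^{-7}$ for fifteen. These figures hold for every distribution of values and every form of dependence.

## 5. WHEN COMPETITION IS ENOUGH

By Lemma 1, the gain has exponential rate $(u^*)^n$. By Theorem 2, the error in dividing it has exponential rate at most $4^{-n}$. So the gain eventually dominates if $u^*>1/4$.

Another rule might hope to do better by adapting to where it sees disagreement among the rivals. The second part of the next theorem rules this out, even for marketplaces in which average annoyance rises with value.

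**Theorem 3.**

*(a) In every marketplace with $u^*>1/4$, the Chebyshev rule gives $A_n/\Gamma_n\to1/2$ and $P_n/\Gamma_n\to1/2$. Viewers, advertisers and the platform all strictly benefit for every sufficiently large $n$.*

*(b) Fix any $q<1/4$ and any sequence of rebate rules, one for each $n$. There is a marketplace with $u^*>q$ in which $A_n<0$ or $P_n<0$ for infinitely many $n$. It can be chosen with values in $[2,6]$, hidden costs in $[0,1]$, and $m$ nondecreasing.*

*Proof of (a).* Choose $\rho$ with $1/4<\rho<u^*$. By Lemma 1, $\Gamma_n\ge\rho^n$ for large $n$. Divide the bound in Theorem 2 by $\Gamma_n$. $\square$

Appendix B proves part (b).

We now apply part (a) to the tradeoff model of Stourm and Bax,

$$z_i=\theta cv_i+(1-\theta)y_i,$$

where $y_i$ is independent of $v_i$ and $\theta$ measures the strength of the tradeoff.

**Corollary 1.** *Suppose $v_i$ and $y_i$ have finite means, $\Pr\{v_i\ge0\}>0$, and $y_i$ is not constant. For every $c$ and every $\theta<1$, PSP with the Chebyshev rule strictly benefits all three parties for every sufficiently large $n$.*

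*Proof.* Suppose $u^*<1$. The event $\{U>u^*,\,v\ge0\}$ has positive probability and is determined by $U$. On it, both $v$ and $a$ are functions of $U$, and hence so is $y$. This is impossible, because $y$ is independent of $U$ and not constant. So $u^*=1$. $\square$

The corollary allows $c<0$, the case in which valuable ads tend to be attractive.

**5.1 Example 1: uniform distributions**

Let $v_i$ and $y_i$ be uniform on $[0,1]$, with $c=1$ and $0\le\theta<1$. Then $z_i\in[0,1]$ and $a_i=(1-\theta)(v_i-y_i)$.

Let $w$ and $s$ index the two highest values, and let $d=v_w-v_s$, which has mean $1/(n+1)$. PSP gains at least $(a_s-a_w)^+$. Using Jensen's inequality in the last step,

$$\Gamma_n\ge(1-\theta)E\{(y_w-y_s-d)^+\}=\frac{1-\theta}{6}E\{(1-d)^3\}\ge\frac{1-\theta}{6}\Big(\frac n{n+1}\Big)^3 .$$

By Theorem 2, all three parties benefit if

$$n(n-1)\delta_n<\frac{1-\theta}{12}\Big(\frac n{n+1}\Big)^3 .$$

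The left side decreases in $n$ and the right side increases. So a number of advertisers logarithmic in $1/(1-\theta)$ suffices. For PSP without rebates, Stourm and Bax estimate that $2/(1-\theta)^2-1$ are needed.

**Table 2: Number of advertisers in the uniform example**

| $\theta$ | PSP alone (Stourm and Bax's estimate) | Sufficient with the Chebyshev rule |
|---|---|---|
| 0.9 | 199 | 8 |
| 0.99 | 19,999 | 10 |
| 0.999 | 1,999,999 | 11 |

**5.2 Example 2: normal distributions**

Let $v_i$ and $y_i$ be normal with positive variances, and let $\sigma_v$ and $\sigma_a$ be the standard deviations of values and adjusted bids. The dispersion condition of Stourm and Bax is $\sigma_a>\sigma_v$.

If instead $\sigma_a<\sigma_v$, PSP alone harms advertisers for all large $n$. Indeed, the expected top gap in a normal sample is asymptotic to $\sigma/\sqrt{2\ln n}$, and truncation at zero changes it by an exponentially small amount. Corollary 1 applies in both cases, for every $\theta<1$.

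## 6. THE COST OF THE EFFECTIVENESS-NUISANCE TRADEOFF

Theorem 3 fixes the marketplace and lets $n$ grow. We now fix $n$ and ask how much the platform must be prepared to lose in order to guarantee advertisers their SP profit.

**6.1 The least subsidy**

Let $\mathcal M(\Delta)$ contain the marketplaces with bounded nonnegative values, hidden costs in $[0,1]$, and a tradeoff curve $m$ of total variation at most $\Delta$. For increasing $m$, the variation is the difference in average annoyance between the most and least valuable ads. The class $\mathcal M(0)$ has no tradeoff.

Define $S_n(\Delta)$ as the infimum of the numbers $S\ge0$ for which a single rebate rule gives $A_n\ge0$ and $P_n\ge-S$ throughout $\mathcal M(\Delta)$.

The error in Equation 8 has two sources, $m$ and $\gamma$. The tradeoff $m$ can cause an error when there is no gain to absorb it. The error from $\gamma$ is always accompanied by some gain, and a better choice of polynomial lets that gain absorb nearly all of it.

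**Theorem 4.** *There are numbers $\varepsilon_n$ with $\varepsilon_n^{1/(2n)}\sim\pi\ln n/(4n)$ such that, for all $n\ge3$ and $0\le\Delta\le1$,*

$$\Delta n4^{1-n}\;\le\;S_n(\Delta)\;\le\;\Delta n4^{1-n}\sec^n\!\Big(\frac{\pi}{2n}\Big)+\varepsilon_n.\tag{9}$$

*In particular, $S_n(\Delta)=(1+O(1/n))\,\Delta n4^{1-n}$ for fixed $\Delta>0$. Without a tradeoff, $S_n(0)>0$ for every $n\ge3$, and*

$$S_n(0)=\Big((1+o(1))\,\frac{\pi\ln n}{4n}\Big)^{2n}.\tag{10}$$

The proof is in Appendix C. The rule constructed there gives advertisers at least $\Gamma_n/4$. It gives the platform at least $\Gamma_n/4$ minus the upper bound in Equation 9.

**6.2 The role of fees**

A losing advertiser's profit is its rebate. So a promise that no advertiser ever loses money in an auction requires $h\ge0$. This restriction is costly even without a tradeoff, because PSP can give advertisers more than the entire gain.

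**Theorem 5.** *For every $n\ge3$, there is a marketplace in $\mathcal M(0)$ in which every nonnegative rebate rule has $P_n<-1/40$.*

*Proof.* With probability $1/n$, let $v=4$ and let $z$ be equally likely to be $0$ or $1$. Otherwise let the type be $(2,\frac12)$. Then $m\equiv\frac12$. Nonnegative rebates only lower $P_n$, so take $h=0$.

Let $J$ advertisers have value 4. Given $J\le1$, the platform expects $3/2$ from either auction. Given $J=j\ge2$, it expects $7/2$ from SP and $4-(j+1)2^{-j}$ from PSP. The change is $-1/4$ for $j=2$, zero for $j=3$, and less than $1/2$ for larger $j$.

We have $\Pr\{J=2\}=\frac12(1-1/n)^{n-1}\ge1/(2e)$ and $\Pr\{J\ge4\}\le\binom n4n^{-4}\le1/24$. So $P_n\le-1/(8e)+1/48<-1/40$. $\square$

## 7. CONCLUSION

Among truthful, neutral mechanisms, essentially only SP's selection rule is safe for both sides in every marketplace. Yet one explicit rule of rebates and fees comes exponentially close while keeping the Pigovian selection. With enough advertisers, it benefits all three parties whenever the auctions disagree above the bottom quartile, and no rebate rule can lower that threshold. In the worst case, quadrupling the tradeoff is offset by about one more advertiser.

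These guarantees concern expected profit before types are drawn. An advertiser who already knows that its ad is very annoying may still prefer SP. The comparisons also hold ads and participation fixed.

Two questions remain. First, Theorem 3 does not decide the boundary case $u^*=1/4$, and its lower bound assumes PSP's selection rule. A mechanism that sometimes keeps SP's winner might cover more marketplaces. Second, advertisers may submit different ads once they face the charge. Compensating them would then require information about ads that the platform no longer sees.

## APPENDIX A: Proof of Theorem 1

Relabel the advertisers uniformly at random before running the mechanism. This preserves the hypotheses, and the conclusion for the relabeled mechanism implies it for the original. So assume the mechanism is symmetric.

Let $x(b,\zeta;L)$ be the winning probability of an advertiser who bids $b$ with hidden cost $\zeta$ against a list $L$ of rival types. By the envelope formula for truthful mechanisms (Myerson 1981), its profit at value $v$ is

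$$h(L)+\int_0^v x(b,\zeta;L)\,db,\tag{11}$$

where $h(L)$ is its profit at value zero. Neutrality makes $h(L)$ independent of $\zeta$.

Call a type $H=(v_H,z_H)$ *dominant* in a profile if it occurs there, $a_H>0$, and every different type in the profile has a strictly lower value and adjusted bid. The type $H$ may occur several times.

**Step 1.** *At a profile with a dominant type, that type wins with probability one, and total advertiser profit equals its SP level.*

At each profile, let $d$ be the change from SP in total advertiser profit, and let $e$ be the change in surplus. The hypothesis says that $0\le E\{d\}\le E\{e\}$ in every finitely supported marketplace.

Fix $H$ with $a_H>0$. Let $B$ be any nonempty finite set of types with lower values and lower adjusted bids. The type $(0,0)$ always qualifies. Let $\nu$ have full support on $B$. Draw each type from $\nu$ with probability $t$, and let it be $H$ otherwise.

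SP is efficient at profiles containing $H$, so $e\le0$ there. The other profiles have total probability $t^n$. Hence $E\{e\}$ and $E\{d\}$ are both $O(t^n)$ as $t\to0$.

Each profile containing $H$ has probability at least a constant times $t^{n-1}$. If $e<0$ at one of them, then $E\{e\}<0$ for small $t$. So $e=0$ at all of them, which means that $H$ wins with probability one.

Next, write

$$E\{d\}=\sum_{k=0}^n\binom nk t^k(1-t)^{n-k}d_k(\nu),$$

where $d_k(\nu)$ is the mean of $d$ given exactly $k$ draws from $\nu$. The bound $O(t^n)$ forces $d_k(\nu)=0$ for $k<n$.

Each $d_k$ is a homogeneous polynomial in the weights of $\nu$. By symmetry, its coefficients are positive multiples of the values of $d$ at the corresponding profiles. For $k<n$ it vanishes for all positive weights, so those values are zero.

**Step 2.** *No average threshold rises.* For a list $L$ of $n-1$ types with highest value $b_0$, define

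$$\tau(\zeta;L)=\int_0^\infty\big[x(b,\zeta;L)-\mathbf 1\{b>b_0\}\big]\,db .$$

By Step 1, the integrand vanishes for $b>b_0+1$. We show that $\tau\ge0$.

Let $H=(M,\zeta)$ with $M>b_0+1$. Consider a profile made of $k\ge2$ copies of $H$ and a sublist $J$ of $L$ of length $n-k$. An advertiser who lowers its bid faces a dominant type, and so it loses. Every integral in Equation 11 is therefore zero. Total SP profit is also zero, so Step 1 gives

$$k\,h(H^{k-1},J)+\sum_{j\in J}h(H^k,J\setminus j)=0,$$

where $H^k$ denotes $k$ copies of $H$. Induction on $|J|$, starting from the empty list, gives $h(H^{n-1-|J|},J)=0$ whenever $|J|\le n-2$.

Now consider the profile $(H,L)$. Each member of $L$ earns zero by what we have just shown. Step 1 then gives

$$h(L)+\int_0^M x(b,\zeta;L)\,db=M-b_0 .$$

So $\tau(\zeta;L)=-h(L)$, which does not depend on $\zeta$.

For $\zeta=0$, any bid $b>b_0$ makes the advertiser's type dominant. Hence $x(b,0;L)=1$ for all such bids, and $\tau(0;L)\ge0$. It follows that $\tau(\zeta;L)\ge0$ for every $\zeta$.

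**Step 3.** *The selection is SP's.* The argument resembles those used to recover a set from its projections (Fishburn et al. 1990).

Fix the hidden costs. Multiply advertiser $i$'s inequality $\tau\ge0$ by $\exp(-\sum_{j\ne i}v_j)$, integrate over its rivals' values, and sum over $i$. Fubini's theorem applies because the integrand of $\tau$ is bounded and vanishes beyond $b_0+1$. Since ties have measure zero, we obtain

$$0\le\int_{[0,\infty)^n}\Big[\sum_i x_i\exp(v_i)-\exp\big(\max_i v_i\big)\Big]\exp\Big(-\sum_j v_j\Big)\,dv .$$

The bracket is nonpositive. It is zero only if a highest-value ad is shown with probability one. So that holds almost everywhere. $\square$

## APPENDIX B: Proof of Theorem 3(b)

We need to turn pointwise bounds on polynomials into uniform ones. The following is a version of Leja's classical polynomial lemma.

**Lemma 2.** *Let $p_n$ be real polynomials of degree at most $n$, and let $I$ be a compact interval of positive length. If $\limsup|p_n(t)|^{1/n}\le\rho$ for almost every $t\in I$, then $\limsup(\max_I|p_n|)^{1/n}\le\rho$.*

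*Proof.* Remez's inequality (Borwein and Erdélyi 1995, Theorem 5.1.1) states that

$$\max_I|p_n|\le T_n\big(2|I|/|B|-1\big)\sup_B|p_n|$$

for every measurable $B\subset I$ of positive measure.

Fix $\rho_1>\rho$. The sets $B_k=\{t\in I:|p_n(t)|\le\rho_1^n\text{ for all }n\ge k\}$ increase to a set of full measure. So $x_k=2|I|/|B_k|-1\to1$. Since $T_n(x)\le(x+\sqrt{x^2-1})^n$ for $x\ge1$, the upper limit is at most $\rho_1(x_k+\sqrt{x_k^2-1})$. Let $k\to\infty$, and then let $\rho_1\downarrow\rho$. $\square$

Choose $q^+<\rho<\rho'<\rho''<1/4$. Suppose part (b) fails for some sequence of rules. Then every marketplace of the kind it describes has $0\le A_n\le\Gamma_n$ for all large $n$.

**A family with no gain.** For $t\in[0,1]$, define a marketplace $\mu_t$ as follows. With probability $t$, the value is uniform on $[2,3]$ and $z=1/4$. Otherwise the value is uniform on $[5,6]$ and $z=3/4$.

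Adjusted bids are positive and increase with values. So $\Gamma_k=0$ and $Z_k=\frac34-\frac12t^k$. By Equation 1, $A_n(\mu_t)$ is a polynomial in $t$ of degree $n$ with leading coefficient $n/2$. Chebyshev's theorem gives

$$\max_{0\le t\le1}|A_n(\mu_t)|\ge n4^{-n}.\tag{12}$$

**Adding a little disagreement.** Fix $t\in(0,1)$ with $t\ne\rho$, and let $F_t$ be the cdf of values. The point $v_0$ with $F_t(v_0)=\rho$ is interior to one of the two intervals. Let $z_0$ be the hidden cost there. Choose $0<\epsilon\le1/4$ so that $v_0+\epsilon$ lies in the same interval and $F_t(v_0+\epsilon)\le\rho'$.

Let $\nu$ put equal weight on the two types $(v_0,z_0\pm\epsilon)$, and set

$$\mu_{t,\lambda}=(1-\lambda)\mu_t+\lambda\nu,\qquad 0<\lambda\le\rho''-\rho'.$$

The mean hidden cost at each value is unchanged, so $m$ is nondecreasing. In this marketplace,

$$\frac{\epsilon\lambda^2}{2n}\,\rho^{n-2}\le\Gamma_n\le(\rho'')^n.\tag{13}$$

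For the upper bound, note that SP is efficient if some value exceeds $v_0+\epsilon$. The remaining event has probability at most $(\rho'+\lambda)^n$, and the gain never exceeds one.

For the lower bound, let advertisers 1 and 2 have types $(v_0,z_0+\epsilon)$ and $(v_0,z_0-\epsilon)$, and let all other values be at most $v_0$. This has probability at least $(\lambda/2)^2\rho^{n-2}$. SP then selects advertiser 1 with probability at least $1/n$, in which case the gain is at least $2\epsilon$.

**The contradiction.** By Equation 13 and Lemma 1, $\mu_{t,\lambda}$ has $u^*\ge\rho>q$. Our supposition therefore gives

$$\limsup|A_n(\mu_{t,\lambda})|^{1/n}\le\rho''$$

for each $\lambda\in(0,\rho''-\rho']$.

For fixed $t$, the quantity $A_n(\mu_{t,\lambda})$ is a polynomial in $\lambda$ of degree at most $n$. Lemma 2 extends the bound to $\lambda=0$. This holds for almost every $t$, so a second use of Lemma 2 gives

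$$\limsup\Big(\max_{0\le t\le1}|A_n(\mu_t)|\Big)^{1/n}\le\rho''<\tfrac14 .$$

This contradicts Equation 12. $\square$

## APPENDIX C: Proof of Theorem 4

For an integer $k\ge1$ and $r>0$, define

$$I_k(r)=\frac1\pi\int_0^{\pi/2}\ln\Big(1+\Big(\frac r{\sin x}\Big)^{4k}\Big)dx .$$

As a function of $r$, this is continuous and increases strictly from $0$ to $\infty$. Part (ii) of the next lemma uses the classical Bernstein–Szegő construction.

**Lemma 3.** *Call a real polynomial $W$ of degree $k$ admissible if $W(u)^2\le u^{2k}+r^{4k}$ on $[0,1]$.*

*(i) The leading coefficient of an admissible polynomial has absolute value at most $e^{I_k(r)}$.*

*(ii) Some admissible polynomial has leading coefficient $\cosh I_k(r)$.*

*(iii) If $I_k(r_k)\sim\ln k$ as $k\to\infty$, then $r_k\sim\pi\ln k/(4k)$.*

*Proof.* Put $u=(1+\cos\phi)/2$, and let $\langle\cdot\rangle$ denote the average over $\phi\in[0,2\pi]$. For complex $\zeta$ and $w=e^{i\phi}$,

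$$|u-\zeta|=\tfrac14\,|w^2+(2-4\zeta)w+1| .$$

Jensen's formula gives $\langle\ln|u-\zeta|\rangle\ge-\ln4$, with equality for $\zeta=0$. In particular,

$$\big\langle\tfrac12\ln(u^{2k}+r^{4k})\big\rangle=-k\ln4+I_k(r).\tag{14}$$

If $W$ has leading coefficient $\ell$, factoring it gives $\langle\ln|W|\rangle\ge\ln|\ell|-k\ln4$. Comparison with Equation 14 proves (i).

For (ii), note that $u^{2k}+r^{4k}$ is a strictly positive cosine polynomial of degree $2k$. By the Fejér–Riesz theorem (Szegő 1975, Section 1.2), it equals $|R(e^{i\phi})|^2$ for a real polynomial $R(w)=\sum_{j=0}^{2k}R_jw^j$ with $R_0>0$ and no zeros in the closed unit disc.

The mean value property of $\ln|R|$ and Equation 14 give $R_0=4^{-k}e^{I_k(r)}$. Comparing coefficients of $e^{2ik\phi}$ gives $R_0R_{2k}=4^{-2k}$. Define

$$W(u)=\operatorname{Re}\big[e^{-ik\phi}R(e^{i\phi})\big]=\sum_{j=0}^{2k}R_j\,T_{|j-k|}(2u-1).$$

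Then $W$ is admissible, and its leading coefficient is $2^{2k-1}(R_0+R_{2k})=\cosh I_k(r)$.

For (iii), the inequality $0\le\ln(1+y)-(\ln y)^+\le\ln2$ gives, uniformly in $k$ and $r$,

$$I_k(r)=\frac{4k}\pi J(r)+O(1),\qquad J(r)=\int_0^{\pi/2}\Big(\ln\frac r{\sin x}\Big)^+dx .$$

The function $J$ is increasing, $J(0+)=0$, and $J'(r)=\arcsin(r)/r$ for $0<r<1$. So $J(r)\sim r$ near zero. The hypothesis gives $J(r_k)\sim\pi\ln k/(4k)$. Hence $r_k\to0$, and (iii) follows. $\square$

**Upper bounds.** Take $k=n-2$, choose $r$ so that $\cosh I_k(r)=4n-2$, and let $W$ be given by Lemma 3(ii). Then $|W(u)|\le u^{n-2}+r^{2n-4}$. Set

$$\varepsilon_n=\tfrac14n^2r^{2n-4}.$$

By Lemma 3(iii), $r\sim\pi\ln n/(4n)$, and so $\varepsilon_n^{1/(2n)}\sim\pi\ln n/(4n)$.

Define $p$ by $p(0)=p'(0)=0$ and $p''=n(n-1)W/(4n-2)$. It is monic of degree $n$, so we can write $p-C_n=\sum_{j=1}^{n-1}b_ju^j$.

Let $\hat\Gamma_j$ be the gain from PSP over SP in an auction among $j$ of an advertiser's rivals, averaged over subsets and over tie-breaking. Its mean is $\Gamma_j$. Add $(1-\frac1{2n})\sum_jb_j\hat\Gamma_j$ to the Chebyshev rule. By Equations 3 and 8, the new rule has

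$$A_n=\tfrac12\Gamma_n-n\int_0^1m\,C_n'+\big(n-\tfrac12\big)\int_0^1\gamma\,p'.$$

Consider a marketplace in $\mathcal M(\Delta)$. Since $C_n$ vanishes at both endpoints,

$$\Big|\int_0^1m\,C_n'\Big|=\Big|\int_0^1C_n\,dm\Big|\le\Delta\delta_n .$$

Since $K(1)=p'(0)=0$, we have $\int\gamma p'=\int Kp''$. Lemma 1 gives $K\ge0$ and $\int K=\Gamma_2/2$. The latter is at most $1/2$, because the gain in an auction never exceeds one. Using Equation 4,

$$\big(n-\tfrac12\big)\Big|\int_0^1Kp''\Big|\le\frac{n(n-1)}4\int_0^1K(u)\big(u^{n-2}+r^{2n-4}\big)du\le\frac{\Gamma_n}4+\frac{\varepsilon_n}2 .$$

So $|A_n-\frac12\Gamma_n|\le\frac14\Gamma_n+D$, where $D=n\Delta\delta_n+\varepsilon_n/2$. Adding $D/n$ to every rebate gives

$$A_n\ge\tfrac14\Gamma_n,\qquad P_n\ge\tfrac14\Gamma_n-2D .$$

The number $2D$ is the upper bound in Equation 9. Taking $\Delta=0$ gives the upper bound in Equation 10.

**Lower bound with a tradeoff.** The two-type marketplaces of Section 2 lie in $\mathcal M(\Delta)$. A rule with subsidy $S$ must have $0\le A_n\le S$ for all $t\in[0,1]$. By Equation 2, $A_n-S/2$ is a polynomial of degree $n$ with leading coefficient $n\Delta$. Chebyshev's theorem gives $S/2\ge n\Delta2^{1-2n}$, which is the lower bound in Equation 9.

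**Lower bound without a tradeoff.** Let every hidden cost equal one. Let the value be $1/2$ with probability $t$ and $2$ otherwise. These marketplaces lie in $\mathcal M(0)$, with $Z_k=1$ and $\Gamma_k=t^k/2$. By Equation 1, $A_n$ is a polynomial in $t$ of degree $n$ with leading coefficient $n/2$.

A rule with subsidy $S>0$ must have $0\le A_n\le t^n/2+S$. So the polynomial

$$W(t)=\frac{4A_n-t^n-2S}{\sqrt2}$$

satisfies $W(t)^2\le\frac12(t^n+2S)^2\le t^{2n}+4S^2$. Its leading coefficient is $(2n-1)/\sqrt2>1$.

Let $r_n>0$ solve $I_n(r_n)=\ln((2n-1)/\sqrt2)$. Lemma 3(i), with $k=n$ and $r^{2n}=2S$, gives $2S\ge r_n^{2n}$. Hence

$$S_n(0)\ge\tfrac12r_n^{2n}>0 .$$

By Lemma 3(iii), $r_n\sim\pi\ln n/(4n)$, which gives the lower bound in Equation 10. $\square$
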